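\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{notation}[lemma]{Notation}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\n}{\mathtt{n}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eN}{\mathfrak{e}_N}
\newcommand{\ve}{\varepsilon}
\newcommand{\xo}{x^{(0)}}
\newcommand{\xd}{x^\dagger}
\newcommand{\ud}{u^\dagger}
\newcommand{\yd}{y^\delta}
\newcommand{\xr}{x_\n^{\alpha\delta\eta}}
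\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Neural operators for nonlinear inverse problems:\\
optimal convergence rates in the number of training pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Tikhonov regularization of a nonlinear ill-posed equation whose operator is known only through $N$ training pairs and is replaced by a neural operator. Scherzer, Vu and Yan obtained the rate $\cO(\sqrt\delta)$ for this method, using a network of unspecified size that is uniformly $\delta$-accurate on a ball. We determine how much training this rate requires. Under their hypotheses we construct a neural operator with reconstruction error $\cO(\sqrt\delta+\eN)$, where $\eN$ is an entropy number of an ellipsoid in which the source condition places the solution. For problem classes that are at most exponentially ill-posed, no deterministic method trained on $N$ pairs has a smaller order of worst-case error. For holomorphic operators the second term becomes algebraic in $N$, and we identify the best exponent. In both cases uniform approximation on a ball needs far more training pairs. For two classical coefficient identification problems we obtain the rates $\cO(\sqrt\delta+N^{-\gamma})$ for all $\gamma<5/4$ and all $\gamma<3/2$, respectively, with networks of polynomial size.
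\end{abstract}

\section{Introduction}

Let $F:\mathcal D(F)\subseteq X\to Y$ be a nonlinear operator between Hilbert spaces. We want to recover a solution $\xd$ of
\begin{equation}\label{eq:op}
F[x]=y
\end{equation}
from data $\yd$ with $\norm{y-\yd}\le\delta$. The operator itself is not available. We only know $N$ training pairs $(x^{(\ell)},F[x^{(\ell)}])$, which are collected before the data are measured. From them we build a surrogate $F_\n$ with $\n$ coefficients, and we stabilize \eqref{eq:op} with the Tikhonov functional
\begin{equation}\label{eq:tik}
\mathbf T_\n^{\alpha\delta}[x]:=\norm{F_\n[x]-\yd}^2+\alpha\norm{x-\xo}^2 .
\end{equation}
An \emph{approximate minimizer} $\xr$ over a given set is an element of that set at which \eqref{eq:tik} exceeds its infimum by at most $\eta$.

For finite element surrogates the theory goes back to \cite{EKN,NS}. In the two model problems of Section~\ref{sec:ex}, a mesh with $\n$ elements gives
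\begin{equation}\label{eq:fem}
\norm{\xr-\xd}=\cO(\sqrt\delta+\n^{-1}).
\end{equation}
Scherzer, Vu and Yan \cite{SVY} ask for estimates of this type when $F_\n$ is a neural operator in the sense of \cite{CC,Lu}. Their main result \cite[Theorem~6.4]{SVY} concerns $X=H^s(\Omega_X)$ with $\Omega_X\subseteq\R^m$ and $s>m/2$. It takes from the universal approximation theorem a network with
\begin{equation}\label{eq:unif}
\norm{F[x]-F_\n[x]}=\cO(\delta)\quad\text{uniformly on a ball,}
\end{equation}
and deduces the rate $\cO(\sqrt\delta)$ from a Lipschitz condition on $F'$ and a source condition. A version for $X=L^2$ uses mollification \cite[Theorem~7.6]{SVY}. For nonlinear $F$ neither $\n$ nor $N$ is estimated, and the amount of training data needed is left open \cite[Remark~6.5 and Section~8]{SVY}. More recently, Gai, Iglesias, Lu and Werner \cite{GILW} proved convergence of a preconditioned Landweber iteration with neural surrogates that are accurate on a compact set. Their approximation theorems are also qualitative. Regularization from training pairs for linear operators is studied in \cite{AKS}.

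Quantitative results are available for the approximation of $F$ itself. Finitely many derivatives lead to exponential lower bounds for the number of parameters \cite{LS}, of samples \cite{KLM} and of bits \cite{Lan}. Estimates in terms of widths and entropy are given in \cite{LiuShen}. Holomorphic operators admit algebraic rates: on cubes with side lengths $j^{-r}$, $r>1$, the uniform rates in \cite{HSZ,HWZ} have order up to $r-1$. These results do not determine the cost of solving \eqref{eq:op}, because \eqref{eq:unif} is sufficient for the rate $\cO(\sqrt\delta)$ but, as we show, not necessary.

We measure the smoothing of $F'[\xd]$ by a sequence $\lambda_j\downarrow0$, which exists under the hypotheses of \cite[Theorem~6.4]{SVY}, and put
\begin{equation}\label{eq:entropy}
\eN:=\sup_{k\ge1}\Big(\frac{\lambda_1\cdots\lambda_k}{N}\Big)^{1/k}.
\end{equation}
Our main result, Theorem~\ref{th:main}, constructs from $N$ training pairs a neural operator of the architecture used in \cite{SVY} such that
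\[
\norm{\xr-\xd}=\cO(\sqrt\delta+\eN).
\]
If $\lambda_j\sim j^{-a}$ and $F$ is holomorphic with respect to a norm of order $-b$, where $0\le b\le a$, it gives
\[
\norm{\xr-\xd}=\cO(\sqrt\delta+N^{-\gamma})\qquad\text{for every }\gamma<\tfrac{a+b}{2}.
\]
Both statements hold for all $s\ge0$, without mollification, and come with bounds on the size of the network. Theorem~\ref{th:lower} shows that the first estimate is optimal up to a constant if $\inf_j\lambda_{j+1}/\lambda_j>0$, and that the exponent $(a+b)/2$ cannot be increased. Table~\ref{tab} compares the resulting cost with the cost of \eqref{eq:unif}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & Necessary for \eqref{eq:unif} & Necessary and sufficient for error $\cO(\sqrt\delta)$\\\hline
Lipschitz derivative & $\log N\gtrsim\delta^{-1/a}$ & $\log N\sim\delta^{-1/(2a)}$\\
Holomorphic, $b=0$ & superpolynomial $N$ & $N\approx\delta^{-1/a}$\\
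Holomorphic, $0<b\le a$ & $N\gtrapprox\delta^{-1/b}$ & $N\approx\delta^{-1/(a+b)}$
\end{tabular}
\caption{Worst-case number of training pairs for $\lambda_j\sim j^{-a}$. The symbols $\approx$ and $\gtrapprox$ allow an arbitrarily small change of the exponent.}\label{tab}
\end{table}

After stating the assumptions in Section~\ref{sec:ass}, we proceed as follows.
\begin{enumerate}
\item \textbf{Model problems:} Section~\ref{sec:ex} verifies the assumptions for the two examples of \cite{EKN,SVY}.
\item \textbf{Construction of the surrogate:} Section~\ref{sec:nn} collects approximation results for networks, and Section~\ref{sec:train} builds the surrogate. It only has to obey a Taylor inequality on a compact ellipsoid. Its inner weights are fixed in advance, so no nonlinear training is needed.
\item \textbf{Convergence rates:} Section~\ref{sec:reg} proves the main theorem and applies it to the examples.
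\item \textbf{Optimality:} Section~\ref{sec:low} proves the lower bounds.
\end{enumerate}

\section{General assumptions}\label{sec:ass}

\begin{notation}
Let $\Omega_X\subseteq\R^m$ and $\Omega_Y\subseteq\R^n$ be bounded Lipschitz domains. The \emph{image space} is $X=H^s(\Omega_X)$ with $s\ge0$, and the \emph{data space} is $Y=L^2(\Omega_Y)$. We fix an orthonormal basis $(e_j)_{j\ge1}$ of $X$ consisting of continuous functions, and write
\[
u_j:=\inner{u}{e_j},\qquad \norm{u}_{-b}^2:=\sum_j j^{-2b}|u_j|^2 .
\]
The space $X_d:=\operatorname{span}\{e_1,\dots,e_d\}$ is identified with $\R^d$. Its complexification is $X_d^{\mathbb C}$, and $P_d$ is the orthogonal projector onto $X_d$. We use centered images $u=x-\xo$ and abbreviate $\ud:=\xd-\xo$, $y:=F[\xd]$ and $A:=F'[\xd]$.
\end{notation}

We fix $\xo\in X$, radii $0<R_0<R$, numbers $L_1,\varrho>0$ with $L_1\varrho<1$, and a positive nonincreasing null sequence $(\lambda_j)$. Let $\B$ be the closed ball of radius $R$ around $\xo$.

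\begin{definition}[Problem classes]\label{de:class}
The class $\cP$ consists of all pairs $(F,\xd)$ with the following properties.
\begin{itemize}
\item[(A1)] $\norm{\ud}\le R_0$, the operator $F$ is Fr\'echet differentiable at every $x\in\B$, and
$\norm{F'[x]-A}\le L_1\norm{x-\xd}$ for $x\in\B$.
\item[(A2)] The source condition $\ud=A^*\omega$ holds with $\norm\omega\le\varrho$.
\item[(A3)] $\norm{Au}^2\le\sum_j\lambda_j^2u_j^2$ for all $u\in X$.
\end{itemize}
Now let $\lambda_j=\lambda_1j^{-a}$ with $a>0$, and fix $0\le b\le a$, $\tau>0$ and $M\ge\lambda_1(R+\tau)$. The subclass $\cP^{a,b}\subseteq\cP$ is defined by one more property.
\begin{itemize}
\item[(A4)] For every $d$, the map $u\mapsto F[\xo+u]$, $u\in X_d$, $\norm u\le R$, has a holomorphic extension, bounded in norm by $M$, to the set
\[
\{u+z:\ u\in X_d,\ \norm u\le R,\ z\in X_d^{\mathbb C},\ \norm z_{-b}<\tau\}.
\]
\end{itemize}
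\end{definition}

Positive constants $C,c$ may depend on the data that define the class and on fixed exponents such as $\gamma$. They never depend on $F$, $\xd$, $\yd$, $\delta$, $N$, or on the discretization parameters $h$ and $d$ introduced next.

For $h>0$ we put
\begin{equation}\label{eq:Q}
d=d(h):=\#\{j:\varrho\lambda_j>h\},\qquad
Q_h:=\Big\{u\in X_d:\ \norm u\le R_0,\ \sum_{j\le d}\frac{u_j^2}{\lambda_j^2}\le\varrho^2\Big\}.
\end{equation}

\begin{lemma}\label{le:basic}
Let $(F,\xd)\in\cP$ and $\bar u:=P_d\ud$. Then
\begin{gather}
\norm{F[\xo+u]-y-A(u-\ud)}\le\tfrac{L_1}2\norm{u-\ud}^2\quad\text{for }\norm u\le R,\label{eq:taylor}\\
\sum_j(\ud_j/\lambda_j)^2\le\varrho^2,\label{eq:ell}\\
\bar u\in Q_h,\qquad\norm{\bar u-\ud}\le h,\qquad\norm{A(\bar u-\ud)}\le h^2/\varrho.\label{eq:trunc}
\end{gather}
\end{lemma}

\begin{proof}
Inequality \eqref{eq:taylor} follows from (A1) and the mean value inequality. By (A2) and (A3),
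\[
|\inner{\ud}{u}|\le\varrho\norm{Au}\le\varrho\Big(\sum_j\lambda_j^2u_j^2\Big)^{1/2}.
\]
We insert $u=\sum_{j\le k}\lambda_j^{-2}\ud_je_j$ and let $k\to\infty$ to get \eqref{eq:ell}. Hence $\bar u\in Q_h$ and $\norm{\bar u-\ud}\le\varrho\lambda_{d+1}\le h$. Finally, (A3) gives $\norm{A(\bar u-\ud)}\le\lambda_{d+1}h\le h^2/\varrho$.
\end{proof}

The next lemma shows that (A3) only quantifies a property that is already present in \cite{SVY}.

\begin{lemma}\label{le:cover}
Every compact operator $A$ satisfies \textup{(A3)} for some positive nonincreasing null sequence. Every pair $(F,\xd)$ that satisfies the hypotheses of \cite[Theorem~6.4]{SVY} belongs to a class $\cP$.
\end{lemma}

\begin{proof}
Let $c_0:=1+\norm A$. By compactness there are $0=d_0<d_1<\cdots$ with $\norm{A(I-P_{d_i})}\le c_04^{-i}$. Then $\norm{Au}\le c_0\sum_i4^{-i}\norm{(P_{d_{i+1}}-P_{d_i})u}$. The Cauchy--Schwarz inequality gives (A3) with $\lambda_j:=c_02^{1-i}$ for $d_i<j\le d_{i+1}$.

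The cited theorem assumes the Lipschitz condition on a ball of radius $r>2\norm{\ud}$ around $\xd$, and the source condition with $L_1\norm\omega<1$. This gives (A1) and (A2) with $R=r/2$. It also assumes that $F$ is continuous for the supremum norm on a bounded and weakly closed subset $\mathcal D(F)$ of $H^s$, $s>m/2$. Such a set is compact in $C(\overline{\Omega_X})$, so $F$ has compact range. On the unit ball, $A$ is therefore the uniform limit as $t\to0$ of the maps $u\mapsto(F[\xd+tu]-y)/t$, which have precompact range. Thus $A$ is compact.
\end{proof}

\begin{remark}
Up to an absolute factor, $\eN$ is the smallest radius for which $N$ balls cover the ellipsoid with semi-axes $\lambda_j$ \cite{GKS}. Directly from \eqref{eq:entropy} we have $\eN\le\lambda_1$, $\eN\to0$, and
\begin{equation}\label{eq:slow}
\eN\ge(\lambda_1\cdots\lambda_k)^{1/k}N^{-1/k}\quad\text{for every }k.
\end{equation}
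For $\lambda_j\sim j^{-a}$ one finds $\eN\sim(\log N)^{-a}$. For $\lambda_j\sim e^{-aj}$ one finds $\eN\sim\exp(-\sqrt{2a\log N})$.
\end{remark}

\section{Examples (two coefficient identification problems)}\label{sec:ex}

Both examples come from \cite{EKN}, and \eqref{eq:fem} is the finite element estimate for them \cite{NS}. Let $f\in L^2(0,1)$. In each case we show that $F$ is holomorphic and bounded on a complex neighborhood of $\B$ of uniform width. Cauchy's estimates then provide the constant $L_1$ in (A1). As in \cite{NS,SVY}, the source condition (A2) and the bound $\norm{\ud}\le R_0$ are hypotheses on the solution.

\begin{example}[The $a$-example]\label{ex:a}
Let $X=H^1(0,1)$ and let $y=F[x]\in H^1_0(0,1)$ solve $-(xy')'=f$. We assume that $x\ge\nu>0$ for all $x\in\B$. Let $e_j$ be the function $\cos((j-1)\pi\,\cdot)$, normalized in $H^1$.

Since $\norm{e_j}_{L^\infty}\le C/j$, we have $\norm z_{L^\infty}\le C\norm z_{-b}$ for every $b<1/2$. For small $\tau$, the complex coefficients $x+z$ with $\norm z_{-b}<\tau$ therefore have real part at least $\nu/2$. The Lax--Milgram lemma and the holomorphy of operator inversion give (A4).

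We have $xy'\in H^1$ and $1/x\in H^1$, so $F$ maps $\B$ to a bounded subset of $H^2$. Let $p$ solve the same boundary value problem with right-hand side $\omega\in L^2$. Then $\inner{F'[x]u}{\omega}=-\int_0^1uy'p'$ and $\norm{y'p'}_{H^1}\le C\norm\omega$. For $q\in H^1$ we have $\inner{e_j}{q}_{H^1}=(1+(j-1)^2\pi^2)\int_0^1e_jq$. It follows that $\norm{F'[x]u}\le C\norm u_{-2}$. The problem thus belongs to a class $\cP^{2,b}$ for every $0\le b<1/2$.
\end{example}

\begin{example}[The $c$-example]\label{ex:c}
Let $X=L^2(0,1)$ and let $y=F[x]\in H_0^1(0,1)$ solve $-y''+xy=f$. We take $\xo\ge0$, $R<2\pi$ and $e_j=\sqrt2\sin(j\pi\,\cdot)$. As in \cite{NS}, the operator is considered on a full $L^2$ ball, so $x$ may change sign.

For $v\in H^1_0$ we have $\norm v_{L^\infty}\le\frac12\norm{v'}_{L^2}$ and $\norm{v'}_{L^2}^2=\pi^2\sum_jj^2|v_j|^2$. For $v,w\in H_0^1$ this gives
\[
\Big|\int_0^1(u+z)v\bar w\Big|\le\Big(\frac{\norm u}{2\pi}+\frac{\norm z_{-1}}{\pi}\Big)\norm{v'}_{L^2}\norm{w'}_{L^2}.
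\]
The problem with coefficient $\xo+u+z$ is therefore uniformly coercive if $R+2\tau<2\pi$. Hence (A4) holds with $b=1$.

The equation shows that $F$ maps $\B$ to a bounded subset of $H^2$. If $p$ is the solution with right-hand side $\omega$, then $\inner{F'[x]u}{\omega}=-\int_0^1uyp$. The product $yp$ lies in $H^2\cap H_0^1$, so
\[
\pi^4\sum_jj^4(yp)_j^2=\norm{(yp)''}_{L^2}^2\le C\norm\omega^2 .
\]
Thus $\norm{F'[x]u}\le C\norm u_{-2}$, and the problem belongs to a class $\cP^{2,1}$.
\end{example}

\section{Neural functions and operators}\label{sec:nn}

A function $\sigma:\R\to\R$ is \emph{sigmoidal} if it is differentiable and strictly increasing, with limits $0$ at $-\infty$ and $1$ at $+\infty$. A \emph{neuron} on $\R^d$ is a function $u\mapsto\sigma(\inner wu+\theta)$, and a \emph{network} is a linear combination of neurons. A constant is a network with one neuron.

\begin{definition}[Neural operator \cite{CC,Lu,SVY}]
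A neural operator with $L$ sensors $\vec s_l\in\Omega_X$, branch width $K$ and trunk width $J$ is a map
\begin{equation}\label{eq:net}
F_\n[\xo+u](\vec t\,)=\sum_{j=1}^J\sum_{k=1}^Kc_{j,k}\,
\sigma\Big(\sum_{l=1}^Lw_{j,k,l}\,u(\vec s_l)+\theta_{j,k}\Big)\,\sigma(\vec w_j^{\,T}\vec t+\zeta_j),
\end{equation}
defined for continuous $u$. It has $\n=J(K(L+2)+n+1)+Lm$ coefficients.
\end{definition}

If $\xo$ is continuous, the centering can be absorbed into the $\theta_{j,k}$.

\subsection{Approximation of univariate functions and polynomials}

The following two lemmas are classical. The second is the device used by Mhaskar \cite{Mha}; see also \cite{Pin}.

\begin{lemma}\label{le:uni}
A function $g$ on $[-T,T]$ with Lipschitz constant $\ell$ can be approximated uniformly within $\ve$ by a network with at most $C(1+\ell T/\ve)$ neurons.
\end{lemma}

\begin{proof}
Take a uniform grid $(t_i)$ of mesh size at most $\ve/(5\ell)$ and the network
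$g(t_0)+\sum_{i\ge1}(g(t_i)-g(t_{i-1}))\sigma(S(t-t_i))$.
On each grid interval, all neurons except the two at its end points tend uniformly to $0$ or $1$ as $S\to\infty$. The error is therefore at most $4\ve/5+o(1)$.
\end{proof}

A set $\Gamma$ of multi-indices is \emph{downward closed} if $\mu\le\nu\in\Gamma$ implies $\mu\in\Gamma$. For a smooth function $g$, the forward difference quotients satisfy
\begin{equation}\label{eq:diff}
t^{-|\nu|}\sum_{\mu\le\nu}(-1)^{|\nu-\mu|}\binom\nu\mu g(v+t\mu)\longrightarrow\partial^\nu g(v)\qquad(t\to0),
\end{equation}
with an error controlled by $t$ and the derivatives of order $|\nu|+1$ near $v$.

\begin{lemma}\label{le:poly}
Let $\sigma\in C^\infty$ be sigmoidal and let $\Gamma$ be finite and downward closed. For every compact set and every $\ve>0$ there are $|\Gamma|$ neurons whose span approximates each monomial $u^\nu$, $\nu\in\Gamma$, within $\ve$ on that set.
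\end{lemma}

\begin{proof}
Since $\sigma$ is smooth and not a polynomial, there is a $\theta$ with $\sigma^{(k)}(\theta)\ne0$ for all $k\ge0$ \cite[Section~3]{Pin}. Apply \eqref{eq:diff} to $g(w)=\sigma(\inner wu+\theta)$ at $w=0$. The limit is $\sigma^{(|\nu|)}(\theta)u^\nu$, locally uniformly in $u$, and only the neurons with weights $t\mu$, $\mu\in\Gamma$, occur.
\end{proof}

\subsection{Approximation of localized functions}

The dimension $d$ will grow with $N$, so we need an estimate that is explicit in $d$. We obtain it with Barron's sampling method \cite{Bar}. Let $\kappa$ be the probability density on $\R^d$ proportional to $(1-\norm u/(2h))_+$, and let $\phi:=\kappa*\kappa$.

\begin{lemma}\label{le:local}
Let $0<h,\ve\le1$, and let $\chi:\R^d\to[0,1]$ be measurable and vanish outside a ball of radius $2h$. Then $\chi*\phi$ can be approximated within $\ve$ on $\{\norm u\le R\}$ by a network with at most $C(d/(h\ve))^3$ neurons. The constant depends only on $R$.
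\end{lemma}

\begin{proof}
We may assume $\norm\chi_{L^1}>0$. Let $V$ be the volume of a ball of radius $2h$. In polar coordinates we find
\[
\norm\kappa_{L^2}^2=\frac{2(d+1)}{(d+2)V}\le\frac2V,\qquad
\frac{\norm{\nabla\kappa}_{L^2}^2}{\norm\kappa_{L^2}^2}=\frac{(d+1)(d+2)}{8h^2}\le\frac{d^2}{h^2}.
\]
Let $\xi$ and $w$ be independent random vectors with densities proportional to $\hat\kappa^2$ and $\chi$. Plancherel's theorem gives $\E\norm\xi^2\le d^2/h^2$, and Fourier inversion gives
\[
(\chi*\phi)(u)=\beta\,\E\cos\inner{\xi}{u-w},\qquad\beta:=\norm\chi_{L^1}\norm\kappa_{L^2}^2\le2 .
\]
Take $k$ independent copies $(\xi_i,w_i)$ and independent random signs $r_i$. The contraction inequality \cite[Theorem~4.12]{LT} states that
$\E\sup_{t\in S}|\sum_ir_ig_i(t_i)|\le2\,\E\sup_{t\in S}|\sum_ir_it_i|$
for bounded $S\subseteq\R^k$ and $1$-Lipschitz functions $g_i$ with $g_i(0)=0$. We symmetrize and apply it, conditionally on the sample, to $g_i(t)=\cos(t-\inner{\xi_i}{w_i})-\cos\inner{\xi_i}{w_i}$. This yields
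\[
\E\sup_{\norm u\le R}\Big|\frac1k\sum_{i=1}^k\cos\inner{\xi_i}{u-w_i}-\E\cos\inner\xi{u-w}\Big|
\le\frac2{\sqrt k}+\frac{4R}{k}\,\E\Big\|\sum_ir_i\xi_i\Big\|\le\frac{2+4Rd/h}{\sqrt k}.
\]
Choose $k=\lceil C(d/(h\ve))^2\rceil$ so that the right-hand side is at most $\ve/12$. By Markov's inequality there is a realization for which the supremum is at most $\ve/4$ and $\sum_i\norm{\xi_i}\le3kd/h$. Lemma~\ref{le:uni} approximates the $i$th cosine within $\ve/4$ with $C(1+R\norm{\xi_i}/\ve)$ neurons. The total error is at most $\beta\ve/2\le\ve$, and the total number of neurons is at most $Ckd/(h\ve)$.
\end{proof}

\section{Neural operators from training pairs}\label{sec:train}

We replace the uniform estimate \eqref{eq:unif} by a perturbed form of \eqref{eq:taylor}. A map $G:Q_h\to Y$ is called \emph{consistent} with $(F,\xd)$ if
\begin{equation}\label{eq:cons}
\norm{G(u)-y-A(u-\ud)}\le\tfrac{L_1}2\norm{u-\ud}^2+Ch^2\qquad\text{for all }u\in Q_h .
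\end{equation}
The construction has two steps. We first find a consistent \emph{branch map}
\begin{equation}\label{eq:branch}
G(u)=\sum_{k=1}^Kz_k\,\sigma(\inner{w_k}{u}+\theta_k),\qquad w_k\in X_d,\ z_k\in Y.
\end{equation}
The training images and the parameters $w_k,\theta_k$ are the same for the whole class, and the $z_k$ are fixed linear combinations of the training data. In particular, $G$ does not depend on $\xd$. In the second step we add the sensors and the trunk.

\subsection{Operators with a Lipschitz derivative}

We use nonnegative weights that reproduce affine functions. The variance identity behind the estimate is familiar from linear interpolation on simplices \cite{Wal}. Its advantage here is that it preserves the constant $L_1$ and needs the Lipschitz condition only at $\xd$.

\begin{proposition}\label{pr:lip}
Let $N$ be sufficiently large and $h=13\varrho\,\eN$. Then $d\le\log N$. From at most $N$ training pairs with images in $\B$ one can form a branch map with $K\le CN^5$ that is consistent with $(F,\xd)$ whenever $(F,\xd)\in\cP$. Its values on $Q_h$ lie within $Ch^2$ of the convex hull of $F[\B]$.
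\end{proposition}

\begin{proof}
Let $N$ be so large that $d\ge1$, $h\le1$ and $5h\le R-R_0$. Let $U$ be the closed unit ball of $X_d$.

\emph{Training images.} Choose a maximal set $u^{(1)},\dots,u^{(N')}$ in $Q_h+5hU$ with mutual distances greater than $h$, and put $y^{(\ell)}:=F[\xo+u^{(\ell)}]$. The ellipsoid $\mathcal E\subseteq X_d$ with semi-axes $\varrho\lambda_j$ contains both $Q_h$ and $hU$. The disjoint balls $u^{(\ell)}+\frac h2U$ therefore lie in $\frac{13}2\mathcal E$. Comparing volumes, we get
\[
N'\le\prod_{j\le d}\frac{13\varrho\lambda_j}{h}=\frac{\lambda_1\cdots\lambda_d}{\eN^{\,d}}\le N .
\]
Every factor of the product exceeds $13$, so $d\le\log N$.

\emph{Weights.} Each $w\in Q_h+4hU$ lies in the convex hull of the points $u^{(\ell)}$ with $\norm{u^{(\ell)}-w}\le2h$. Otherwise there would be a unit vector $v$ with $\inner{u^{(\ell)}-w}{v}<0$ for all these points. But by maximality some $u^{(\ell)}$ lies within $h$ of $w+hv$. This point is within $2h$ of $w$ and has $\inner{u^{(\ell)}-w}{v}\ge0$, a contradiction.

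By Carath\'eodory's theorem, $w$ lies in a simplex whose vertices are affinely independent points $u^{(\ell)}$ within $2h$ of $w$. Take the first such simplex in a fixed enumeration, and let $\chi_\ell(w)$ be the barycentric coordinates of $w$, with $\chi_\ell(w)=0$ for the remaining indices. Put $\chi_\ell=0$ outside $Q_h+4hU$. These functions are measurable.

Let $\psi_\ell:=\chi_\ell*\phi\ge0$. Since $\phi$ is an even probability density supported in $4hU$, we have for $u\in Q_h$
\[
\sum_\ell\psi_\ell(u)=1,\qquad\sum_\ell\psi_\ell(u)u^{(\ell)}=u,\qquad\psi_\ell(u)=0\ \text{ if }\norm{u-u^{(\ell)}}>6h .
\]
Together with \eqref{eq:taylor}, these identities give
\begin{align*}
\Big\|\sum_\ell\psi_\ell(u)y^{(\ell)}-y-A(u-\ud)\Big\|
&=\Big\|\sum_\ell\psi_\ell(u)\big(y^{(\ell)}-y-A(u^{(\ell)}-\ud)\big)\Big\|\\
&\le\frac{L_1}2\sum_\ell\psi_\ell(u)\norm{u^{(\ell)}-\ud}^2\\
&=\frac{L_1}2\Big(\norm{u-\ud}^2+\sum_\ell\psi_\ell(u)\norm{u^{(\ell)}-u}^2\Big)\\
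&\le\frac{L_1}2\norm{u-\ud}^2+18L_1h^2 .
\end{align*}

\emph{Network.} Lemma~\ref{le:local} provides networks $\tilde\psi_\ell$ with $|\tilde\psi_\ell-\psi_\ell|\le h^2/N$ on $Q_h$. We put
\[
G(u):=y^{(1)}+\sum_\ell\tilde\psi_\ell(u)\,(y^{(\ell)}-y^{(1)}).
\]
On $\B$ we have $\norm{F'[x]}\le\lambda_1+2RL_1$, so $\norm{y^{(\ell)}-y^{(1)}}\le C$. Hence $G$ differs from $\sum_\ell\psi_\ell y^{(\ell)}$ by at most $Ch^2$ on $Q_h$. Finally, $K\le1+CN^4d^3h^{-9}\le CN^5$, by $d\le\log N$ and \eqref{eq:slow} with $k=10$.
\end{proof}

\subsection{Holomorphic operators}

Anisotropic Taylor truncation of holomorphic maps is a standard tool \cite{CDS,CD,HSZ}. We apply it through a single complex variable and estimate whole groups of Taylor terms at once. This uses the shape of $Q_h$. If we enclosed $Q_h$ in a cube, the rates quoted in the introduction would give at most the exponent $a+b-1$ in place of $a+b$, and no rate for $a+b\le1$.

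\begin{proposition}\label{pr:hol}
Let $\sigma\in C^\infty$ and $0<\gamma<(a+b)/2$. Let $N$ be sufficiently large and $h=N^{-\gamma}$. Then $d\le CN^{\gamma/a}$. From at most $N$ training pairs with images in $\B$ one can form a branch map with $K\le N$ such that
\[
\norm{G(u)-F[\xo+u]}\le Ch^2\qquad\text{for all }u\in Q_h
\]
whenever $(F,\xd)\in\cP^{a,b}$. In particular, $G$ is consistent with $(F,\xd)$.
\end{proposition}

\begin{proof}
The bound on $d$ follows from \eqref{eq:Q}, and the last claim follows from \eqref{eq:taylor}. Let $f$ be the extension of $u\mapsto F[\xo+u]$ from (A4). Fix $\beta\in(2\gamma,a+b)$, a number $\vartheta>0$ with $\beta\ge2\gamma(1+2\vartheta)$, and an integer $j_0\ge1$ with
\[
\lambda_1\varrho\,j_0^{-(a+b-\beta)}\le\tau/2 .
\]
For large $N$ we have $d>j_0$. Let $H$ be the closed ball of radius $R_0$ in $X_{j_0}$, and let $H^+$ be its open $\tau/2$-neighborhood in $X_{j_0}^{\mathbb C}$.

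\emph{The coordinates $j>j_0$.} Let $u\in Q_h$ and $w:=(I-P_{j_0})u$. With $k(j):=\lfloor\log_2j\rfloor\ge1$ we put
\[
w_\zeta:=\sum_{j_0<j\le d}\zeta^{k(j)}u_je_j,\qquad\zeta\in\mathbb C .
\]
For $|\zeta|\le2^\beta$ we have $|\zeta^{k(j)}|\le j^\beta$, and hence
\[
\norm{w_\zeta}_{-b}^2\le\sum_{j>j_0}j^{-2(a+b-\beta)}j^{2a}u_j^2\le(\tau/2)^2 .
\]
For every $v\in H^+$, the map $\zeta\mapsto f(v+w_\zeta)$ is thus holomorphic and bounded by $M$ on the disc $|\zeta|\le2^\beta$. We find its Taylor coefficients by substituting $w_\zeta$ into the Taylor series of $f$ at $v$ for small $\zeta$. Its Taylor polynomial of degree $W$, evaluated at $\zeta=1$, is
\[
p(v,w):=\sum_{\nu\in\Gamma_W}\frac{\partial^\nu f(v)}{\nu!}w^\nu,\qquad
\Gamma_W:=\Big\{(\nu_j)_{j_0<j\le d}:\ \sum_jk(j)\nu_j\le W\Big\}.
\]
Cauchy's estimates in $\zeta$ give
\begin{equation}\label{eq:tail}
\norm{f(v+w)-p(v,w)}\le C2^{-\beta W}\quad\text{and}\quad\norm{p(v,w)}\le C\qquad\text{for }v\in H^+ .
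\end{equation}
For $t=2^{-1-\vartheta}$ the series $\sum_{j\ge2}t^{k(j)}=\sum_{k\ge1}2^{-\vartheta k}$ converges. Therefore
\[
|\Gamma_W|\le t^{-W}\prod_{j\ge2}(1-t^{k(j)})^{-1}\le C2^{(1+\vartheta)W}.
\]

\emph{The coordinates $j\le j_0$.} Let $q:=\lceil2^{\vartheta W/j_0}\rceil$ and $D:=\binom{q+j_0}{j_0}\le Cq^{j_0}$. Choose $v_1,\dots,v_D\in H$ that maximize the modulus of the Vandermonde determinant for polynomials of total degree at most $q$. By Cramer's rule, the Lagrange polynomials $l_i$ satisfy $|l_i|\le1$ on $H$.

Jackson's theorem states that a $C^r$ function $g$ on a cube is within $C_rq^{-r}\norm g_{C^r}$ of a polynomial of degree at most $q$ \cite[Section~5.3]{Tim}. We apply it to $\inner{p(\cdot,w)}{z}$, where $z\in Y$ is a unit vector, multiplied by a fixed smooth cutoff that equals $1$ on $H$ and has compact support in $H^+\cap X_{j_0}$. By \eqref{eq:tail} and Cauchy's estimates, the $C^r$ norm is bounded independently of $w$, $z$, $W$ and $F$. Consequently,
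\[
\Big\|p(v,w)-\sum_{i=1}^Dl_i(v)p(v_i,w)\Big\|\le(1+D)C_rq^{-r}\le C2^{-\beta W}\qquad\text{for }v\in H,
\]
once we fix an integer $r\ge j_0(1+\beta/\vartheta)$.

The polynomial $v+w\mapsto\sum_il_i(v)p(v_i,w)$ thus approximates $f$ on $Q_h$ within $C2^{-\beta W}$. Its exponents lie in a downward closed set with $D|\Gamma_W|\le C_12^{(1+2\vartheta)W}$ elements. We take the largest $W$ with $C_12^{(1+2\vartheta)W}\le N$. Then $2^{-\beta W}\le CN^{-2\gamma}=Ch^2$.

\emph{Training images and network.} We replace each $\partial^\nu f(v_i)$ by its difference quotient \eqref{eq:diff}. This uses only the values of $f$ at the points $v_i+t\mu$, $\mu\in\Gamma_W$, where $t$ now denotes the step size. There are at most $N$ such points, and they have norm at most $R$ for small $t$. For fixed $N$, Cauchy's estimates show that \eqref{eq:diff} holds uniformly over the class. We can therefore fix $t$, independently of $F$, so that the additional error on $Q_h$ is at most $h^2$.

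The coefficients of the resulting polynomial are fixed linear combinations of the training data, and these data are bounded by $M$. By Lemma~\ref{le:poly} we can replace the monomials by combinations of at most $N$ common neurons, independent of $F$, with a further error of at most $h^2$.
\end{proof}

\subsection{Sensors and trunk}

To bound the trunk width we need some regularity of the data. We will use the condition
\begin{equation}\label{eq:out}
\sigma\in C^\infty\quad\text{and}\quad\sup_{x\in\B}\norm{F[x]}_{H^{s'}(\Omega_Y)}\le M'\quad\text{for given }s',M'>0 .
\end{equation}

\begin{lemma}\label{le:assemble}
Let $G$ be the branch map of Proposition~\ref{pr:lip} or~\ref{pr:hol}. There is a space $Y_J\subseteq Y$ spanned by $J$ neurons, with orthogonal projector $\Pi$, such that $\Pi G$ is consistent. On $X_d$, the map $\Pi G$ coincides with a neural operator \eqref{eq:net} with $L=d$ and the same $K$. Under \eqref{eq:out}, the space $Y_J$ can be chosen independently of $F$, with $J\le Ch^{-2n/s'}$.
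\end{lemma}

\begin{proof}
The continuous functions $e_1,\dots,e_d$ are linearly independent, so there are points $\vec s_1,\dots,\vec s_d$ for which the matrix $(e_j(\vec s_l))$ is invertible. Each $\inner{w_k}{u}$ is then a fixed linear combination of the values $u(\vec s_l)$ for $u\in X_d$. Expanding $\Pi z_k$ in the trunk neurons gives the form \eqref{eq:net}.

It remains to achieve $\norm{(I-\Pi)G}\le Ch^2$ on $Q_h$. Networks are dense in $Y$ \cite{Cyb}, so we can always choose $Y_J$ with $\norm{(I-\Pi)z_k}\le h^2/K$ for all $k$.

Now assume \eqref{eq:out}. After extension to a cube, every element of the ball of radius $M'$ in $H^{s'}$ is within $Cq^{-s'}$ in $L^2$ of a polynomial of total degree at most $q$ \cite{CQ}. Let $q=\lceil h^{-2/s'}\rceil$. The approximating polynomials form a bounded subset of a finite-dimensional space. Lemma~\ref{le:poly} therefore gives $J=\binom{q+n}n$ neurons whose span approximates this ball within $Ch^2$. The ball contains the convex hull of $F[\B]$, and in both propositions the values of $G$ on $Q_h$ are within $Ch^2$ of that hull.
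\end{proof}

\section{Regularization in Sobolev and Lebesgue spaces}\label{sec:reg}

The next lemma is the argument of \cite{EKN,NS}, arranged so that it uses only consistency.

\begin{lemma}\label{le:tik}
Let $G$ be consistent with $(F,\xd)\in\cP$. Let $\alpha=\delta+h^2$, $\bar u=P_d\ud$ and $T(u):=\norm{G(u)-\yd}^2+\alpha\norm u^2$. Then
\begin{gather}
\norm{G(\bar u)-\yd}\le C\alpha,\qquad T(\bar u)\le\alpha\norm{\ud}^2+C\alpha^2,\label{eq:up}\\
T(u)\ge\alpha\norm{\ud}^2+\alpha(1-L_1\varrho)\norm{u-\ud}^2-C\alpha^2\qquad\text{for all }u\in Q_h.\label{eq:down}
\end{gather}
\end{lemma}

\begin{proof}
The estimates \eqref{eq:up} follow from \eqref{eq:cons}, \eqref{eq:trunc} and $\norm{\bar u}\le\norm{\ud}$. For $u\in Q_h$ let $r:=\norm{G(u)-\yd}$. By \eqref{eq:cons},
\[
\norm{A(u-\ud)}\le r+\tfrac{L_1}2\norm{u-\ud}^2+C\alpha .
\]
The source condition then gives
\[
\norm u^2=\norm{\ud}^2+\norm{u-\ud}^2+2\inner{\omega}{A(u-\ud)}
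\ge\norm{\ud}^2+(1-L_1\varrho)\norm{u-\ud}^2-2\varrho r-C\alpha .
\]
We multiply by $\alpha$, add $r^2$, and use $r^2-2\alpha\varrho r\ge-\alpha^2\varrho^2$.
\end{proof}

We can now state the main result.

\begin{theorem}[Convergence rates]\label{th:main}
Let $s\ge0$ and let $\sigma$ be sigmoidal. Consider one of the following settings.
\begin{enumerate}
\item[(i)] The class is $\cP$, and $h=13\varrho\,\eN$.
\item[(ii)] The class is $\cP^{a,b}$, $\sigma\in C^\infty$, and $h=N^{-\gamma}$ with $0<\gamma<(a+b)/2$.
\end{enumerate}
For every sufficiently large $N$ there are at most $N$ training images in $\B$, common to the whole class, and a rule that turns the corresponding training pairs into a neural operator $F_\n$, with the following property. Let $(F,\xd)$ belong to the class, let $\norm{y-\yd}\le\delta$, and choose
\[
\alpha=\delta+h^2,\qquad\eta\le\alpha^2 .
\]
Then every approximate minimizer of \eqref{eq:tik} over $\xo+Q_h$ satisfies
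\begin{equation}\label{eq:rate}
\norm{\xr-\xd}_X\le C(\sqrt\delta+h).
\end{equation}
The number of sensors and the branch width satisfy
\[
L\le\log N,\quad K\le CN^5\quad\text{in (i)},\qquad\qquad
L\le CN^{\gamma/a},\quad K\le N\quad\text{in (ii)}.
\]
If \eqref{eq:out} holds, one can take $J\le Ch^{-2n/s'}$. Then $\n\le CN^6$ in (i), and $\n\le CN^{1+\gamma/a+2n\gamma/s'}$ in (ii).
\end{theorem}

\begin{proof}
We take the branch map of Proposition~\ref{pr:lip} or~\ref{pr:hol} and apply Lemma~\ref{le:assemble}. This gives a consistent neural operator with the stated $L$, $K$ and $J$. The bounds on $\n$ follow from $\n\le CJKL$ and, in (i), from \eqref{eq:slow}.

Let $u=\xr-\xo$. Since $\bar u\in Q_h$, we have $T(u)\le T(\bar u)+\alpha^2$. Lemma~\ref{le:tik} gives $(1-L_1\varrho)\norm{u-\ud}^2\le C\alpha$, which is \eqref{eq:rate}.
\end{proof}

In \cite[Theorem~6.4]{SVY} the functional is minimized over the whole domain of $F$. Our surrogate need not be accurate there. The constraint can nevertheless be removed, by letting one additional trunk function carry a penalty.

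\begin{corollary}[Minimization over the whole domain]\label{co:whole}
Let $s>m/2$ and let $\mathcal D\supseteq\B$ be a fixed bounded subset of $X$. In both settings of Theorem~\ref{th:main} there is a neural operator, built from at most $N$ training pairs, such that \eqref{eq:rate} holds for all approximate minimizers over $\mathcal D$ when $\alpha$ is sufficiently small. The value of $h$ and the bounds for $K$ and $J$ change only by constant factors. The number of sensors is finite and independent of $F$.
\end{corollary}

\begin{proof}
Choose $R_0<R_1<R$ and $\varrho<\varrho_1<1/L_1$. We carry out the construction for the larger class with constants $R_1,\varrho_1$, and denote the set \eqref{eq:Q} for these constants by $Q_h^+$. This gives a consistent branch map $G:X_d\to Y_J$. We add one trunk neuron outside $Y_J$ and take a unit vector $\varphi\perp Y_J$ in the enlarged span.

Point evaluations are continuous on $X$ and separate its elements, so their Riesz representers span a dense subspace. This subspace contains orthonormal elements $\tilde e_1,\dots,\tilde e_{d+1}$ with $\sum_{j\le d+1}\norm{\tilde e_j-e_j}^2\le h^2$. Each $\inner{u}{\tilde e_j}$ is a finite combination of point values of $u$. For $u\in X$ define
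\[
v:=\sum_{j\le d}\inner{u}{\tilde e_j}e_j,\qquad
u^\perp:=u-\sum_{j\le d}v_j\tilde e_j,\qquad
\Phi(u):=\sum_{j\le d}\frac{v_j^2}{\lambda_j^2}+\frac{\inner{u}{\tilde e_{d+1}}^2}{h^2}-\varrho^2 .
\]
The function $\Phi$ is a sum of $d+1$ univariate quadratics with coefficients at most $Ch^{-2}$. Hence there is a network $\tilde\Phi$ with $|\tilde\Phi-\Phi|\le h^2$ on $\mathcal D-\xo$. It needs $Cd^2h^{-4}\le CN$ neurons in (i), by Lemma~\ref{le:uni}, and $3(d+1)\le CN$ neurons in (ii), by Lemma~\ref{le:poly}. We use the neural operator
\[
F_\n[\xo+u]:=G(v)+\tilde\Phi(u)\varphi .
\]

By \eqref{eq:ell} there is a $t\in[0,\varrho h]$ such that $\hat u:=\sum_{j\le d}\ud_j\tilde e_j+t\tilde e_{d+1}$ satisfies $\Phi(\hat u)=0$. We have $\norm{\hat u}^2\le\norm{\ud}^2+\varrho^2h^2$, so $\xo+\hat u\in\B$ for small $\alpha$. By \eqref{eq:up},
\[
\mathbf T_\n^{\alpha\delta}[\xo+\hat u]\le\alpha\norm{\ud}^2+C\alpha^2,\qquad
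|\inner\varphi\yd|=|\inner{\varphi}{\yd-G(\bar u)}|\le C\alpha .
\]
For every $u$ we have $\norm u^2=\norm v^2+\norm{u^\perp}^2$ and
\[
\norm{F_\n[\xo+u]-\yd}^2=\norm{G(v)-\yd}^2+\tilde\Phi(u)^2-2\tilde\Phi(u)\inner\varphi\yd .
\]
An approximate minimizer $\xo+u$ therefore satisfies
\begin{equation}\label{eq:pen}
T(v)+\tfrac12\tilde\Phi(u)^2+\alpha\norm{u^\perp}^2\le\alpha\norm{\ud}^2+C\alpha^2 .
\end{equation}
It follows that $\norm v^2\le R_0^2+C\alpha$ and $\sum_jv_j^2/\lambda_j^2\le\varrho^2+C\sqrt\alpha$. Thus $v\in Q_h^+$ for small $\alpha$. Now \eqref{eq:down} and \eqref{eq:pen} give $\norm{v-\ud}^2+\norm{u^\perp}^2\le C\alpha$. Since $\norm{u-u^\perp-v}\le R_1h$, the estimate \eqref{eq:rate} follows.
\end{proof}

\begin{remark}
With $N$ so large that $h^2\le\delta$, Lemma~\ref{le:cover} and Corollary~\ref{co:whole} recover the rate of \cite[Theorem~6.4]{SVY} under its own hypotheses.

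For $s=0$, Theorem~\ref{th:main} needs neither mollification nor the invariance and compactness conditions on $\mathcal D(F)$ in \cite[Theorem~7.6]{SVY}. That theorem also allows a noncompact $A$. In this case we choose any null sequence for which \eqref{eq:ell} holds, which is possible for every $\ud\in X$. We then use $\norm A$ in place of $\lambda_1$ in the bound for $F'$, and $\norm Ah$ in place of $h^2/\varrho$ in \eqref{eq:trunc}. With $\alpha=\delta+h$, the proof of (i) gives the error $\cO(\sqrt{\delta+\eN})$. The rate $\cO(\sqrt\delta)$ is thus recovered in this case too.
\end{remark}

\begin{remark}[Inexact training data]
In (i) we have $\sum_\ell|\tilde\psi_\ell|\le2$ on $Q_h$. Errors of size $\delta'$ in the training data therefore add only $C\delta'$ to \eqref{eq:cons}, and the theorem holds with $\delta+\delta'$ in place of $\delta$. The construction in (ii) uses difference quotients, and we claim no such stability for it.
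\end{remark}

\begin{example}[Examples~\ref{ex:a} and~\ref{ex:c} continued]
Let $\sigma$ be smooth, for instance the logistic function. Both examples have $a=2$ and satisfy \eqref{eq:out} with $s'=2$ and $n=1$. Theorem~\ref{th:main}(ii) gives
\begin{align*}
\norm{\xr-\xd}_{H^1}&=\cO(\sqrt\delta+N^{-\gamma})\quad\text{for all }\gamma<\tfrac54&&\text{in the $a$-example},\\
\norm{\xr-\xd}_{L^2}&=\cO(\sqrt\delta+N^{-\gamma})\quad\text{for all }\gamma<\tfrac32&&\text{in the $c$-example},
\end{align*}
with $\n\le CN^{1+3\gamma/2}$. These are estimates of the type \eqref{eq:fem} for neural operators. For every $\ve>0$, the rate $\cO(\sqrt\delta)$ is reached in the $a$-example with $N=\cO(\delta^{-2/5-\ve})$ and $\n=\cO(\delta^{-23/20-\ve})$. In the $c$-example it is reached with $N=\cO(\delta^{-1/3-\ve})$ and $\n=\cO(\delta^{-13/12-\ve})$.
\end{example}

\section{Optimality of the rates}\label{sec:low}

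\begin{definition}[Methods with budget $N$]
A \emph{method with budget $N$} first collects information about $F$ in one of two ways.
\begin{enumerate}
\item[(S)] It evaluates $F$ at $N$ images in $\B$. Each image is chosen deterministically and may depend on the earlier values.
\item[(B)] It stores a string of $N$ bits, which may depend on $F$ in any way.
\end{enumerate}
It then receives $\yd$ and returns an element of $X$ that is an arbitrary function of $\yd$ and the collected information. The method may know $\delta$ and the class. Its \emph{worst-case error} is the supremum of the distance to $\xd$ over all pairs $(F,\xd)$ in the class and all $\yd$ with $\norm{y-\yd}\le\delta$.
\end{definition}

The methods of Theorem~\ref{th:main} are of type (S). Type (B) includes regularization with any surrogate, of any architecture, that can be stored in $N$ bits.

Hiding a perturbation from samples or from a bit string is a standard technique; see \cite{KLM,Lan} for operator learning. Here the perturbation must also move the solution, while the data stay the same and the source condition remains valid. The following operators achieve this.

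Let $(\varphi_j)$ be an orthonormal sequence in $Y$, and let $\varrho_*:=\min\{\varrho/4,R_0/(2\lambda_1)\}$. In this section $d\ge1$ is a free parameter. For $0<\mu\le\lambda_{d+1}/2$ and a smooth $g:X_d\to\R$ we put
\[
F_g[\xo+u]:=\frac12\sum_{j\ne d+1}\lambda_ju_j\varphi_j+\big(\mu u_{d+1}+g(P_du)\big)\varphi_{d+1}.
\]
These operators are injective and map weakly convergent sequences to convergent ones. We call $g$ \emph{small} if $\norm{\nabla g}\le\lambda_d/2$ and $\norm{\nabla^2g}\le L_1$ (operator norm) on the ball of radius $R$ in $X_d$. Let $\mathcal E_d:=\{v\in X_d:\sum_jv_j^2/\lambda_j^2\le\varrho_*^2\}$.

\begin{lemma}\label{le:adm}
If $g$ is small, $v\in\mathcal E_d$ and $|t|\le\varrho_*$, then $(F_g,\xo+v+t\mu e_{d+1})\in\cP$.
\end{lemma}

\begin{proof}
We have $\norm{v+t\mu e_{d+1}}\le\frac32\varrho_*\lambda_1\le R_0$, and the bound on $\nabla^2g$ gives the rest of (A1). The diagonal part of $Au$ and the term $\inner{\nabla g(v)}{P_du}\varphi_{d+1}$ each have norm at most $\frac12(\sum_j\lambda_j^2u_j^2)^{1/2}$. This gives (A3). Finally, let
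\[
\omega:=t\varphi_{d+1}+\sum_{j\le d}\frac{2(v_j-t\,\partial_jg(v))}{\lambda_j}\varphi_j .
\]
Then $A^*\omega=v+t\mu e_{d+1}$ and $\norm\omega\le|t|+2\varrho_*+|t|\le\varrho$, which is (A2).
\end{proof}

\begin{lemma}\label{le:two}
Let $\mathcal G$ be a space of smooth functions on $X_d$ with $N<\dim\mathcal G<\infty$. Let $S\subseteq\mathcal E_d$ be a compact set for which $|g|_S:=\max_S|g|$ is a norm on $\mathcal G$. Suppose that every $g\in\mathcal G$ with $|g|_S\le r:=\varrho_*\mu^2/2$ is small. Then every method with budget $N$ has worst-case error at least $\varrho_*\mu/8$ on $\cP$. The same holds on $\cP^{a,b}$ if the corresponding operators $F_g$ satisfy \textup{(A4)}.
\end{lemma}

\begin{proof}
We find $g_0,g_1\in\mathcal G$ of norm at most $r$, with $|g_1-g_0|_S\ge r/2$, such that the method collects the same information for $F_{g_0}$ and $F_{g_1}$.

For type (S), we run the method with $g_0=0$ and obtain images $\xo+u^{(\ell)}$. Since $\dim\mathcal G>N$, some $g_1$ of norm $r$ vanishes at all points $P_du^{(\ell)}$. By induction, the method chooses the same images and sees the same values for $F_{g_1}$.

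For type (B), a comparison of volumes shows that the ball of radius $r$ in $\mathcal G$ contains at least $2^{N+1}$ elements with mutual distances greater than $r/2$. Two of them give the same bit string.

In both cases there is a $v\in S$ with $g_1(v)-g_0(v)=t\mu^2$ and $\varrho_*/4\le|t|\le\varrho_*$. Then
\[
F_{g_1}[\xo+v]=F_{g_0}[\xo+v+t\mu e_{d+1}].
\]
Both problems belong to the class by Lemma~\ref{le:adm}. For exact data the method returns the same element for both, so one of the two errors is at least $|t|\mu/2$.
\end{proof}

\begin{theorem}[Lower bounds]\label{th:lower}
Let $0\le\delta\le1$ and $N\ge1$. Every method with budget $N$ has worst-case error at least
\begin{enumerate}
\item[(i)] $c(\sqrt\delta+\eN)$ on $\cP$, provided that $\inf_j\lambda_{j+1}/\lambda_j>0$;
\item[(ii)] $c(\sqrt\delta+N^{-\gamma})$ on $\cP^{a,b}$, for every $\gamma>(a+b)/2$.
\end{enumerate}
\end{theorem}

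\begin{proof}
It suffices to bound the error from below by each term separately.

\emph{The noise term.} For $\delta>0$ take $d=1$, $g=0$ and $\mu=\min\{\lambda_2/2,\varrho_*^{-1/2}\}\sqrt\delta$. Both $\xo$ and $\xo+\varrho_*\mu e_2$ are admissible solutions by Lemma~\ref{le:adm}. Their exact data differ by $\varrho_*\mu^2\le\delta$, so the error is at least $\varrho_*\mu/2$. In setting (ii), the linear operator $F_0$ is bounded by $\lambda_1(R+\tau)/2\le M/2$ on the sets in (A4), for every choice of $d$ and $\mu$. The argument therefore applies to both classes.

\emph{The training term in (i).} Let $\ve:=\eN/2$ and $d:=\#\{j:\lambda_j\ge\ve\}\ge1$. By \eqref{eq:entropy},
\[
\prod_{j\le d}\frac{\lambda_j}\ve=\max_k\prod_{j\le k}\frac{\lambda_j}\ve>N .
\]
Thus $N$ balls of radius $\varrho_*\ve$ cannot cover $\mathcal E_d$. Hence $\mathcal E_d$ contains a set $S$ of $N+1$ points with mutual distances greater than $\varrho_*\ve$.

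Fix a smooth function $\psi$ on $[0,\infty)$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Let $\mathcal G$ be spanned by the functions $u\mapsto\psi(2\norm{u-v}/(\varrho_*\ve))$, $v\in S$. Their supports are disjoint. Consequently,
\[
\norm{\nabla g}\le C\ve^{-1}|g|_S,\qquad\norm{\nabla^2g}\le C\ve^{-2}|g|_S\qquad\text{for }g\in\mathcal G,
\]
with $C$ independent of $d$. Take $\mu=c\ve$ with a sufficiently small $c$. Since $\lambda_d\ge\ve$, every $g$ with $|g|_S\le\varrho_*\mu^2/2$ is small. The hypothesis on $(\lambda_j)$ ensures $\mu\le\lambda_{d+1}/2$. Lemma~\ref{le:two} gives the claim.

\emph{The training term in (ii).} Fix an integer $p\ge2$ and let $d:=\lceil(p!\,(N+1))^{1/p}\rceil$. Let $\mathcal G$ be the space of homogeneous polynomials of degree $p$ on $X_d$. Its dimension is at least $d^p/p!>N$. Let $[g]$ be the maximum of $|g|$ on the unit ball of $X_d$.

By polarization, the symmetric $p$-linear form of $g$ has norm at most $p^p[g]/p!$. Hence $\norm{\nabla g}+\norm{\nabla^2g}\le C[g]$ on the ball of radius $R$, and $|g(z)|\le C[g]\norm z^p$ for $z\in X_d^{\mathbb C}$. The constants depend on $p$ but not on $d$. On the sets in (A4) we have $\norm{P_d(u+z)}\le R+\tau d^b$. There is thus a constant $c_1>0$ such that
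\begin{equation}\label{eq:smallpoly}
[g]\le c_1d^{-a-bp}\quad\Longrightarrow\quad g\text{ is small and }F_g\text{ satisfies (A4)}.
\end{equation}
Let $S\subseteq\mathcal E_d$ be the ball of radius $\varrho_*\lambda_d$, so that $[g]\le Cd^{ap}|g|_S$. Take $\mu^2=c\,d^{-a-(a+b)p}$ with a sufficiently small $c$. Then $\mu\le\lambda_{d+1}/2$, and Lemma~\ref{le:two} applies by \eqref{eq:smallpoly}. The error is at least
\[
\varrho_*\mu/8\ge cN^{-(a+b)/2-a/(2p)}.
\]
It remains to choose $p$ with $(a+b)/2+a/(2p)\le\gamma$.
\end{proof}

The same operators show how expensive the uniform estimate \eqref{eq:unif} is.

\begin{proposition}\label{pr:unif}
Let $\lambda_j=\lambda_1j^{-a}$ and $N\ge2$. Let a surrogate $\tilde F$ be computed from information of type \textup{(S)}. Then the worst case of $\sup_{x\in\B}\norm{F[x]-\tilde F[x]}$ is at least $c(\log N)^{-a}$ on $\cP$. On $\cP^{a,b}$ it is at least $cN^{-\beta}$ for every $\beta>b$.
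\end{proposition}

\begin{proof}
For a given $d$ take $\mu=\lambda_{d+1}/2$, and let $\xo+u^{(\ell)}$ be the images chosen for $F_0$. Suppose that $g$ is small and vanishes at all $P_du^{(\ell)}$. Then $(F_0,\xo)$ and $(F_g,\xo)$ belong to $\cP$ and have the same surrogate. One of the two uniform errors is at least $\frac12\max_{\norm u\le R}|g(u)|$.

For $\cP$, let $d=\lfloor\log_2N\rfloor+1$. Since $2^d>N$, the ball of radius $R$ in $X_d$ contains a point $v$ at distance greater than $R/2$ from all $P_du^{(\ell)}$. We take $g(u)=c\lambda_d\psi(2\norm{u-v}/R)$, with $\psi$ as in the previous proof and $c$ small.

For $\cP^{a,b}$, take $p$ and $d$ as in the previous proof. There is a homogeneous polynomial of degree $p$ with $[g]=c_1d^{-a-bp}$ that vanishes at all $P_du^{(\ell)}$. By \eqref{eq:smallpoly} we get the lower bound $cN^{-b-a/p}$, and $p$ is arbitrary.
\end{proof}

Theorems~\ref{th:main} and~\ref{th:lower} give the last column of Table~\ref{tab}, and Proposition~\ref{pr:unif} gives the middle column.

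\section*{Conclusion}

The number of training pairs needed to solve a nonlinear inverse problem is governed by the ellipsoid that the source condition singles out. Tikhonov regularization with a suitably built neural operator attains the optimal order $\sqrt\delta+\eN$ for operators with a Lipschitz derivative whose weights $\lambda_j$ satisfy $\inf_j\lambda_{j+1}/\lambda_j>0$. For holomorphic operators it attains the optimal algebraic exponent up to an arbitrarily small loss. If only holomorphy in the norm of $X$ is assumed, polynomially many training pairs suffice for the rate $\cO(\sqrt\delta)$, although no polynomial number suffices for uniform approximation on a ball.

The lower bounds concern classes of operators, and we do not claim that the exponents are optimal for the two particular examples. They count training pairs or stored bits, and do not show that our bounds on the number of real coefficients are optimal. We have not estimated the magnitude of the weights or the cost of minimizing \eqref{eq:tik}. Training images that are drawn at random, or chosen after the data are known, need a separate analysis.

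\end{document}
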